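# Proving Low Delay in Nesterovian Network Optimization: A Sample-Path Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum can shorten the queues of joint congestion control and scheduling algorithms. For single-hop wireless networks, Liu's queue-length reduction theorem (SIGMETRICS 2016) bounds the steady-state total queue-length under Nesterovian weights by $O((1-\beta)K)+O((1+\beta)\sqrt K)$, where $K$ is the utility parameter and $\beta$ is the momentum. We give a short proof from first principles and obtain three results: i) under the per-slot arrival cap in Liu's problem formulation, a geometric series gives the bound in every time-slot, with probability one and uniformly in $\beta$; ii) if arrivals have only bounded second moments and the Slater condition holds, a telescoping sum gives the sharper bound $O((1-\beta)K+1)$ for the long-run time average, and for the steady-state mean whenever it exists; and iii) second moments alone do not bound the limit superior of the mean queue-length, so the qualification in ii) is necessary.

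**CCS Concepts:** Networks → Network control algorithms; Network performance modeling.

## 1. INTRODUCTION

Queue-length-based control algorithms (QCA) optimize a wireless network without knowing its channel statistics. Their weakness is delay, since a utility gap of $O(1/K)$ comes with queues of size $O(K)$. Liu [1] proposed to drive the controller with separate weights that follow Nesterov's accelerated recursion with momentum $\beta\in[0,1)$. The central delay result [1, Theorem 1] is

$$\limsup_{t\to\infty}\mathbb E\{\|\mathbf q[t]\|_1\}=O\big((1-\beta)K\big)+O\big((1+\beta)\sqrt K\big). \tag{1}$$

In particular, the total queue-length is $O(\sqrt K)$ when $1-\beta=O(1/\sqrt K)$.

The argument in [1] is long because it first aims to show that the weights stay within $O(\sqrt K)$ of an optimal Lagrange multiplier. This involves strong duality, the spectrum of a $2N\times2N$ matrix, a drift analysis over four regions, and Harris recurrence.

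Our goal is to prove (1) without locating the weights. The key observation is that each weight is exactly a discounted sum of its own link's past queue-lengths. A long queue takes time to build, so it forces a large weight, and a large weight stops the arrivals. Our results, all for the single-hop model, are the following:

- Under the burst constraint $a_n[t]\le a^{\max}$ of the problem posed in [1], we prove (1) with explicit constants. The bound holds at all times with probability one, for any scheduler and any channel process.
- The algorithm statement in [1] mentions only two moments of the arrivals. We cover this reading too: under the Slater condition used in [1], the time-average mean queue-length is $O((1-\beta)K+1)$ in the long run. The same bound holds in steady state whenever one exists.
- We show by example that two moments alone allow the left-hand side of (1) to be infinite. For uncapped arrivals, (1) must therefore be understood as a time-average or steady-state statement.

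We do not treat the separate utility and convergence-rate theorems of [1]. Section 2 credits earlier work and Section 3 gives the model. Section 4 contains the results and their proofs, and Section 5 concludes.

**Notation:** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $L^1$-norm, and $\{x\}^+=\max\{x,0\}$. The symbol $\mathbb E_t$ denotes expectation given everything that happened before slot $t$.

## 2. RELATED WORK

**Momentum in Network Optimization:** The $O(\sqrt K)$ scaling was put forward for heavy-ball weights in [2] and for Nesterovian weights in [1]. Later work such as [3] quotes it, but we know of no other proof of (1). The last step in [1] telescopes the weight update into an inequality between queues and weights. Our Lemma 1 shows that this is an equality and solves it. Unrolling momentum into a geometric sum is standard; see, e.g., [4, Eq. (20)].

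**Sample-Path Bounds:** The induction behind Theorem 1, in which a utility of bounded slope shuts off arrivals, is Neely's argument for deterministic $O(K)$ queue bounds under QCA (e.g., [5, Lemma 3]). The closest result with momentum is due to Romano, Zaffran, and Tibshirani [6, Section 3.2], who bound scalar online-learning iterates under bounded, restoring gradients. In our variables, their estimate has the form $O((1-\beta)K+1/(1-\beta))$, which is too weak for (1) when $1-\beta\ll1/\sqrt K$. We obtain uniformity in $\beta$ by using the non-negativity of the queues to replace $\beta$ with a smaller discount factor.

**Drift Arguments:** The proof of Theorem 2 adds the dual function to the usual quadratic queue drift. This adapts the "objective plus squared momentum" energy of heavy-ball analysis; see [7, Lemma 3.1] for a nonsmooth stochastic version. Proposition 1 adapts an example of Pemantle and Rosenthal [8, Section 3] to a feedback controller.

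These works are cited for credit only. Our proofs use none of their results.

## 3. NETWORK MODEL AND PROBLEM FORMULATION

We use the single-hop setting of [1].

**Network model:** There are $N$ links and slots $t=0,1,2,\ldots$. The channel state $\boldsymbol\pi[t]$ is independent of the past and equals $\boldsymbol\pi_m$ with probability $p_m$, for $m=1,\ldots,M$. State $\boldsymbol\pi_m$ has a compact convex rate region $\mathcal C_{\boldsymbol\pi_m}\subseteq[0,s^{\max}]^N$. The mean rate region is $\bar{\mathcal C}=\sum_m p_m\mathcal C_{\boldsymbol\pi_m}$.

**Queue dynamics:** With arrivals $a_n[t]\ge0$ and service $\mathbf s[t]\in\mathcal C_{\boldsymbol\pi[t]}$,

$$q_n[t+1]=\{q_n[t]-s_n[t]+a_n[t]\}^+. \tag{2}$$

We write $\Delta\mathbf q[t]=\mathbf q[t+1]-\mathbf q[t]$.

**Problem formulation:** Link $n$ has a utility $U_n$ that is increasing, twice continuously differentiable, and strongly concave on $[0,a^{\max}]$. Adding constants does not change the algorithm, so we take $U_n(0)=0$. Define

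$$U(\mathbf a)=\sum_nU_n(a_n),\qquad U^{\max}=\sum_nU_n(a^{\max}),\qquad G=\max_nU_n'(0)<\infty.$$

Problem CCS of [1] is to maximize the utility of the time-average arrival rates, subject to queue stability, feasible service, and the *burst constraint*

$$a_n[t]\in[0,a^{\max}],\qquad\forall n,t. \tag{3}$$

## 4. A SAMPLE-PATH APPROACH TO QUEUE-LENGTH REDUCTION

We recall the algorithm in Section 4.1, state the results in Section 4.2, discuss them in Section 4.3, and prove them in Section 4.4.

### 4.1 The Nesterovian Algorithm

**Algorithm 1** (Liu [1]).

*Initialization:* Fix $K>0$ and $\beta\in[0,1)$. Set $\mathbf q[t]=\mathbf w[t]=\mathbf 0$ for $t\le0$.

*Main Loop:* In each slot $t\ge0$:

1. *MaxWeight Scheduler:* Pick $\mathbf s[t]\in\arg\max_{\mathbf x\in\mathcal C_{\boldsymbol\pi[t]}}\mathbf w[t]^\top\mathbf x$.

2. *Congestion Controller:* Draw non-negative integers $a_n[t]$ with
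$$\mathbb E_t\{a_n[t]\}=\mu_n[t]\triangleq\arg\max_{0\le a\le a^{\max}}\{KU_n(a)-w_n[t]a\},\qquad \mathbb E_t\{a_n^2[t]\}\le A. \tag{4}$$

3. *Updates:* Apply (2), and then set, coordinate-wise,
$$\mathbf w[t+1]=\big\{\mathbf w[t]+\Delta\mathbf q[t]+\beta\big(\mathbf w[t]+\Delta\mathbf q[t]-\mathbf w[t-1]-\Delta\mathbf q[t-1]\big)\big\}^+. \tag{5}$$

In [1], the mean in (4) is written as $\min\{U_n'^{-1}(w_n[t]/K),a^{\max}\}$. Since arrivals are non-negative, this is to be read as $0$ when $w_n[t]\ge KU_n'(0)$. A non-negative variable with mean zero vanishes, so with probability one,

$$w_n[t]\ge KG\quad\Longrightarrow\quad a_n[t]=0. \tag{6}$$

### 4.2 Main Theoretical Results

Our first result is the queue-length reduction theorem in a stronger, sample-path form.

**THEOREM 1 (QUEUE-LENGTH REDUCTION).** *Let $K\ge1$ and $\beta\in[0,1)$. Under Algorithm 1 with the burst constraint (3), with probability one,*

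$$q_n[t]\le G(1-\beta)K+(G+a^{\max})\sqrt K,\qquad\forall n,t. \tag{7}$$

*Hence (1) holds with constants independent of $K$ and $\beta$. If $1-\beta=O(1/\sqrt K)$, then $\limsup_{t\to\infty}\mathbb E\{\|\mathbf q[t]\|_1\}=O(\sqrt K)$.*

Next we drop (3) and keep only the moment conditions (4). We assume the Slater condition, which the proof in [1] also invokes: some point of $\bar{\mathcal C}$ has all coordinates at least $\sigma>0$. Let $B=N[A+(s^{\max})^2]$.

**THEOREM 2 (UNCAPPED ARRIVALS).** *Let $K>0$ and $\beta\in[0,1)$. Under Algorithm 1 and the Slater condition, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\{\|\mathbf q[t]\|_1\}\le\frac1\sigma\Big[\Big(1-\beta+\frac1T\Big)KU^{\max}+\frac{3B}2\Big]. \tag{8}$$

*Consequently, the steady-state mean is at most $[(1-\beta)KU^{\max}+3B/2]/\sigma$ whenever it exists, either as $\lim_t\mathbb E\{\|\mathbf q[t]\|_1\}$ or as $\mathbb E\{\|\mathbf q^\infty\|_1\}$ for a limit in distribution $\mathbf q^\infty$.*

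Thus the $\sqrt K$ term of (1) improves to a constant in steady state. Our last result shows that the time average in (8) cannot be replaced by an unconditional limit superior.

**PROPOSITION 1 (TWO MOMENTS DO NOT BOUND THE LIMIT SUPERIOR).** *Take one link with $s[t]\equiv1$, $U(a)=\log(1+a)$, $a^{\max}=3$, and $A=24$. For every $K>0$ and $\beta\in[0,1)$, there are arrivals satisfying (4), but not (3), for which $\limsup_t\mathbb E\{q[t]\}=\infty$. If $\beta$ is transcendental, the conditional law of $a[t]$ can be taken to be a fixed function of $w[t]$.*

Neither theorem depends on Proposition 1, which is proved in Appendix A.

### 4.3 Discussions

**1) Where the two terms come from:** A queue of length $Q$ needs about $Q$ slots to build up, and the weight remembers about $1/(1-\beta)$ slots. The weight is therefore at least of order $Q\cdot\min\{Q,1/(1-\beta)\}$. Arrivals stop when the weight reaches order $K$, which limits $Q$ to order $\max\{\sqrt K,(1-\beta)K\}$.

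**2) Comparison with the original argument:** The proof of Theorem 1 concerns one link at a time and consists of two inductions and a geometric series. It needs no counterpart of the multiplier scaling, spectral lemma, drift proposition, or weight-deviation theorem of [1]. In particular, it avoids the inference in [1, Lemma 2] that the momentum matrix is non-expansive because its eigenvalues are $1$ and $\beta$. That inference fails in the Euclidean norm, since the matrix sends $(\mathbf x,\mathbf 0)$ to $((1+\beta)\mathbf x,\mathbf x)$.

The proof of Theorem 2 uses the definition of the dual function, but no optimal multiplier, duality theorem, or Markov chain theory. We make no claim that our leading constants are sharp.

### 4.4 Proofs of the Main Theorems

Both proofs start by solving the weight recursion.

**LEMMA 1 (WEIGHTS ARE DISCOUNTED QUEUE-LENGTHS).** *For all $t\ge0$,*

$$\mathbf w[t]=\mathbf q[t]+\sum_{k\ge0}\beta^{k+1}\mathbf q[t-k], \tag{9}$$

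$$\mathbf w[t]-\beta\mathbf w[t-1]=\mathbf q[t]+\beta\Delta\mathbf q[t-1]. \tag{10}$$

*Proof.* The sequence defined by the right-hand side of (9) vanishes for $t\le0$ and satisfies (10) by substitution. Subtracting (10) at time $t$ from (10) at time $t+1$ shows that it satisfies (5) without the projection. It is non-negative, so it satisfies (5) itself. By induction it equals $\mathbf w[t]$. □

**Proof of Theorem 1.** Fix a link and drop its index. Put

$$\varepsilon=\max\{1-\beta,\,1/\sqrt K\},\qquad\lambda=1-\varepsilon\in[0,\beta].$$

*Step 1): A Long Queue Forces a Large Weight:* By (2) and (3), $q[t-k]\ge q[t]-ka^{\max}$ for all $k\ge0$. Since queues are non-negative, replacing $\beta$ by $\lambda$ can only decrease the sum in (9). Hence

$$w[t]\ge q[t]+\sum_{k\ge0}\lambda^{k+1}\big(q[t]-ka^{\max}\big)=\frac{q[t]}\varepsilon-\frac{\lambda^2a^{\max}}{\varepsilon^2}. \tag{11}$$

*Step 2): A Large Weight Stops the Arrivals:* If $q[t+1]>q[t]$, then $a[t]>0$, so $w[t]<KG$ by (6). Using (11) and $\lambda^2+\varepsilon\le1$,

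$$q[t+1]\le q[t]+a^{\max}\le\varepsilon KG+\frac{(\lambda^2+\varepsilon)a^{\max}}\varepsilon\le\varepsilon KG+\frac{a^{\max}}\varepsilon.$$

The queue starts at zero and no increase takes it above this level, so it never exceeds it. Since $\varepsilon K\le(1-\beta)K+\sqrt K$ and $1/\varepsilon\le\sqrt K$, we obtain (7). Summing over the links and taking expectations gives the remaining claims. □

**Proof of Theorem 2.** For $\mathbf w\ge\mathbf 0$, define

$$\Theta(\mathbf w)=\max_{\mathbf a\in[0,a^{\max}]^N,\ \mathbf s\in\bar{\mathcal C}}\big\{KU(\mathbf a)+\mathbf w^\top(\mathbf s-\mathbf a)\big\}.$$

Then $\Theta(\mathbf 0)=KU^{\max}$. Choosing $\mathbf a=\mathbf 0$ and the Slater point gives $\Theta(\mathbf w)\ge\sigma\|\mathbf w\|_1$. Put

$$D_t=\Theta(\mathbf w[t])-\beta\Theta(\mathbf w[t-1]),\qquad\mathbf g[t]=\mathbb E_t\{\mathbf s[t]-\mathbf a[t]\}.$$

All expectations below are finite by (4).

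*Step 1): One Slot:* By the scheduling and congestion control rules, the pair $(\mathbb E_t\{\mathbf a[t]\},\mathbb E_t\{\mathbf s[t]\})$ attains the maximum in $\Theta(\mathbf w[t])$. The same pair is feasible in $\Theta(\mathbf w[t-1])$. Together with (10), this gives

$$D_t\le(1-\beta)KU^{\max}+\mathbf g[t]^\top\big(\mathbf q[t]+\beta\Delta\mathbf q[t-1]\big).$$

Arrivals and service are non-negative, so $\mathbb E\{\|\mathbf s[t]-\mathbf a[t]\|^2\}\le B$. Thus $\mathbf g[t]$ and $\Delta\mathbf q[t-1]$ each have mean squared norm at most $B$, and Cauchy–Schwarz gives $\mathbb E\{\mathbf g[t]^\top\Delta\mathbf q[t-1]\}\le B$. Squaring (2) gives

$$2\,\mathbb E\{\mathbf g[t]^\top\mathbf q[t]\}\le\mathbb E\{\|\mathbf q[t]\|^2-\|\mathbf q[t+1]\|^2\}+B.$$

Therefore

$$\mathbb E\{D_t\}\le(1-\beta)KU^{\max}+\tfrac32B+\tfrac12\mathbb E\{\|\mathbf q[t]\|^2-\|\mathbf q[t+1]\|^2\}. \tag{12}$$

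*Step 2): Telescoping:* Summing (10) over $0\le t<T$ and discarding $\beta\mathbf q[T-1]\ge\mathbf 0$ yields

$$\sum_{t=0}^{T-1}\mathbf q[t]\le\mathbf w[T-1]+(1-\beta)\sum_{t=0}^{T-2}\mathbf w[t].$$

Since $\sigma\|\mathbf w\|_1\le\Theta(\mathbf w)$, it follows that

$$\sigma\sum_{t=0}^{T-1}\|\mathbf q[t]\|_1\le\Theta(\mathbf w[T-1])+(1-\beta)\sum_{t=0}^{T-2}\Theta(\mathbf w[t])=\beta\Theta(\mathbf 0)+\sum_{t=0}^{T-1}D_t.$$

Take expectations and apply (12). The squared norms telescope to a non-positive number because $\mathbf q[0]=\mathbf 0$. This proves (8).

Finally, if $\mathbb E\{\|\mathbf q[t]\|_1\}$ converges, its time averages have the same limit. If $\mathbf q[t]$ converges in distribution, apply the same observation to $\mathbb E\{\min\{\|\mathbf q[t]\|_1,R\}\}$ and let $R\uparrow\infty$. □

## 5. CONCLUSION

Under the burst constraint, Liu's single-hop queue-length reduction theorem follows from two facts: each weight is a discounted sum of past queue-lengths, and a large weight admits no traffic. The resulting bound holds in every slot with probability one, uniformly in the momentum. For uncapped arrivals with bounded second moments, the same identity and the Slater condition give a long-run time-average bound of $O((1-\beta)K+1)$. Multi-hop networks would need a further argument, because a source's controller does not stop relayed traffic.

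## APPENDIX

### A. PROOF OF PROPOSITION 1

Following the idea of [8], we time rare bursts so that they are all still in the queue at prescribed slots.

*Step 1): The Arrivals:* Let $a[0]=\mu[0]=3$. For $t\ge1$, let $t+k$ be the smallest power of two greater than $t$. Given the past, draw:

- a burst $b[t]$, equal to $2k$ with probability $\mu[t]/(4k^2)$ and to $0$ otherwise;
- a remainder $r[t]\in\{0,1,2,3\}$, obtained by unbiased random rounding of $\mu[t](1-1/(2k))$.

Set $a[t]=b[t]+r[t]$. Then $\mathbb E_t\{a[t]\}=\mu[t]$ and $\mathbb E_t\{a^2[t]\}\le2\mu[t]+18\le24$, so (4) holds.

Let $T\ge2$ be a power of two. If the first burst among slots $T/2,\ldots,T-1$ occurs in slot $T-k$, it has size $2k$, and only $k$ units of service remain before time $T$. Hence $q[T]\ge\frac12\sum_{k=1}^{T/2}b[T-k]$, and

$$\mathbb E\{q[T]\}\ge\sum_{k=1}^{T/2}\frac{\mathbb E\{\mu[T-k]\}}{4k}. \tag{13}$$

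*Step 2): Divergence:* Suppose that $\limsup_t\mathbb E\{q[t]\}<\infty$. By (9), there is a $C>0$ with $\mathbb E\{w[t]\}\le C$ for all $t$. So for each $t$, with probability at least $1/2$, we have $q[t]\le w[t]\le2C$.

On this event, if nothing arrives in slots $t,\ldots,t+L-1$, then (2) and (10) give

$$w[t+L]\le2C\beta^L+\sum_{j=1}^L\beta^{L-j}\{2C-j\}^+.$$

Fix $L$, independent of $t$, so that the right-hand side is at most $K/2$. A weight of at most $K/2$ forces $\mu[t+L]\ge1$. By the union bound and Markov's inequality, for every $t$,

$$\frac12\le\sum_{\tau=t}^{t+L-1}\Pr\{a[\tau]\ge1\}+\Pr\{\mu[t+L]\ge1\}\le\sum_{\tau=t}^{t+L}\mathbb E\{\mu[\tau]\}.$$

The $j$-th complete block of $L+1$ terms in (13) therefore contributes at least $1/(8j(L+1))$. The harmonic series diverges, so $\mathbb E\{q[T]\}\to\infty$ along the powers of two, a contradiction. The proof of Theorem 1 with $\varepsilon=1$ bounds the queue under (3) for every $K>0$, so these arrivals do not satisfy (3).

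*Step 3): Dependence on the Weight Alone:* The queue-lengths are integers and $q[1]=2$. By (9), for $t\ge1$ the weight $w[t]$ is the value at $\beta$ of an integer polynomial of degree exactly $t$, while $w[0]=0$. If $\beta$ is transcendental, $w[t]$ therefore determines $t$. The law in Step 1 depends only on $t$ and $w[t]$, so it is then a fixed function of $w[t]$. □
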